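\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\AA}{\mathcal{A}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nl}[1]{\lVert #1\rVert_\Lambda}

\title[Semidefinite relaxations of sequential decision problems]{Exactness of Semidefinite Relaxations of Sequential Decision Problems}
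\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the moment-SOS hierarchy for reward optimization over memoryless policies in Markov decision processes with state aggregation. Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller, and Rose conjectured that the first order relaxation of their quadratic formulation is exact with high probability. We show that in their random model it is exact with probability $n_\AA^{n_\OO-n_\SS}$, where $n_\SS,n_\OO,n_\AA$ count states, observations, and actions. Our main result is that the second order relaxation is exact with probability tending to one as $n_\SS\to\infty$. This requires that $n_\AA$ is fixed, that the discount factor is bounded away from zero, and that at most $n_\SS/\operatorname{polylog}n_\SS$ observations are shared by several states. For arbitrary rewards the situation is different. With three or more actions and at least $205$ states sharing an observation, the convex hull of the feasible set is, with high probability in the same model, not a spectrahedral shadow. With just two states sharing an observation, there is an open set of transition kernels and initial distributions for which every semidefinite lift has size $2^{n_\SS^{\Omega(1)}}$.
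\end{abstract}

\maketitle

\section{Introduction}

An agent who observes the state of a finite Markov decision process can find an optimal policy by linear programming over state-action frequencies \cite{Der70}. Under partial observability this convex structure is lost, and finding the best memoryless stochastic policy is NP-hard \cite{VLB12}. The problem remains a polynomial optimization problem, both in terms of value functions \cite{ABZ06,AM26} and in terms of state-action frequencies \cite{MM22}. It is therefore natural to ask whether semidefinite programming can take over the role that linear programming plays in the fully observable case.

Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller, and Rose \cite{DGMMR} raised this question for state aggregation, where the observation is a function of the state. They showed that the feasible frequencies are cut out of the state-action polytope by explicit quadrics, and they applied the moment-SOS hierarchy \cite{Las01} to the resulting program. On the basis of experiments with random data they conjectured that the relaxation of order one gives the optimal value with high probability. Exactness at any fixed order would replace their enumeration of exponentially many boundary components by one semidefinite program of polynomial size.

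General results do not decide this question. The hierarchy converges finitely for generic Archimedean problems \cite{Nie14}, but that theorem gives no bound on the order. Exactness at order one is known for certain random quadratic programs with many more variables than constraints \cite{BY20}. Here the quadrics are not random, and their number can be proportional to the number of variables. In sequential decision making, the hierarchy has recently been applied to games with imperfect recall \cite{ZSV26} and to the belief formulation of partially observable problems \cite{WMS26}. For finite horizons, Cohen and Parmentier \cite{CP23} relate a linear relaxation of the memoryless problem to the fully observed problem.

\smallskip
In this paper we settle the conjecture in the random model of \cite{DGMMR}. We first show that for generic transition kernels the relaxation of order one ignores the aggregation altogether. It is exact with probability $n_\AA^{n_\OO-n_\SS}$, so the conjecture is false (Theorem~\ref{thm:one}). Our main result shows that it becomes true at order two for a wide range of aggregations. Fix the number of actions and a positive lower bound on the discount factor. If $q$ observations are shared by several states, then the relaxation of order two fails with probability at most $(q/n_\SS)^{1/4}\operatorname{polylog}n_\SS$ (Theorem~\ref{thm:two}). The sizes of the fibers are arbitrary, and the bound is uniform as the discount factor tends to one. The result covers blind controllers as well as systems with a nearly linear number of shared observations.

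We then show that the randomness of the reward cannot be dispensed with. In the same model, suppose that there are at least three actions and that some fiber has at least $205$ states. Then, with probability tending to one, no semidefinite relaxation of any size is exact for all rewards (Theorem~\ref{thm:shadow}). Finally, merging a single pair of states suffices to force size $2^{n_\SS^{\Omega(1)}}$ on an open set of transition kernels and initial distributions (Theorem~\ref{thm:pair}). These two results build on theorems of Scheiderer \cite{Sch18a} and of Lee, Raghavendra, and Steurer \cite{LRS15}.

\smallskip
Section~\ref{sec:setting} introduces the optimization problem, its relaxations, and the random model. Sections~\ref{sec:one} and~\ref{sec:two} treat the relaxations of order one and two. Section~\ref{sec:limits} contains the lower bounds for arbitrary semidefinite relaxations.

\medskip
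\textbf{Notation:}
We write $\Delta_{\mathcal X}$ for the probability simplex on a finite set $\mathcal X$ and $\Delta_{\mathcal Y}^{\mathcal X}$ for the Markov kernels from $\mathcal X$ to $\mathcal Y$, viewed as column-stochastic matrices. The vectors in $\RR^{\mathcal X}$ with sum zero form the subspace $H_{\mathcal X}$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\one$ is the all-ones vector. Vectors indexed by a subset are extended by zero when needed.

\section{State aggregation and moment relaxations}\label{sec:setting}

We use the setting of \cite{DGMMR}. Let $\SS$, $\OO$, and $\AA=\{0,\dots,n_\AA-1\}$ be finite sets of states, observations, and actions, with $n_\AA\ge2$. We abbreviate $n=n_\SS$. An \emph{aggregation} is a surjection $g\colon\SS\to\OO$, with fibers $S_o$ of size $d_o$. An observation is \emph{shared} if $d_o\ge2$, and $q$ denotes the number of shared observations. The remaining data are a transition kernel $\alpha\in\Delta_\SS^{\SS\times\AA}$, an initial distribution $\mu\in\Delta_\SS$, a reward vector $r\in\RR^{\SS\times\AA}$, and a discount factor $\gamma\in(0,1)$.

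A policy $\pi\in\Delta_\AA^\OO$ selects the action $a$ in the state $s$ with probability $\pi(a|g(s))$. Its \emph{state-action frequency} and its reward are
\[
\Phi(\pi)_{sa}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP^\pi(s_t=s,\,a_t=a),\qquad R(\pi)=\langle r,\Phi(\pi)\rangle .
\]
Let $\KK=\operatorname{conv}\Phi(\Delta_\AA^\OO)$. This set is compact, and the optimal reward is $R^*=\max_{\eta\in\KK}\langle r,\eta\rangle$.

Fix a state $s_o\in S_o$ and an action $a_o$ for each $o$. Put $\rho_s(\eta)=\sum_a\eta_{sa}$ and
\[
\ell_s(\eta)=\rho_s(\eta)-\gamma(\alpha\eta)_s-(1-\gamma)\mu_s,\qquad
p^o_{sa}(\eta)=\eta_{sa}\,\rho_{s_o}(\eta)-\eta_{s_oa}\,\rho_s(\eta).
\]
Let $\LL$ be the common zero set of the $\ell_s$. The polytope $\NN=\LL\cap\RR_{\ge0}^{\SS\times\AA}$ is the set of frequencies of the fully observed process, and its vertices come from deterministic policies \cite{Der70}. If $\mu$ has full support, then by \cite[Corollary~7]{DGMMR} the set $\Phi(\Delta_\AA^\OO)$ is the feasible set of
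\begin{equation}\label{eq:POP}\tag{POP}
\operatorname{maximize}\ \langle r,\eta\rangle\quad\text{subject to}\quad
\begin{cases}
\ell_s(\eta)=0 & s\in\SS,\\
p^o_{sa}(\eta)=0 & o\in\OO,\ s\in S_o\setminus\{s_o\},\ a\ne a_o,\\
\eta_{sa}\ge0 & s\in\SS,\ a\in\AA.
\end{cases}
\end{equation}
Since $\sum_ap^o_{sa}=0$ and $p^o_{s_oa}=0$, the listed quadrics span all $p^o_{sa}$ with $s\in S_o$ and $a\in\AA$.

\begin{definition}\label{def:relax}
A \emph{pseudo-expectation of order $t$} is a linear functional $\Lambda$ on the polynomials in $\eta$ of degree at most $2t$ such that $\Lambda(1)=1$ and
\[
\Lambda(f^2)\ge0,\qquad\Lambda(\eta_{sa}f^2)\ge0,\qquad\Lambda(\ell_sf)=0,\qquad\Lambda(p^o_{sa}f)=0
\]
whenever the argument has degree at most $2t$. Let $\KK_t$ be the set of the vectors $(\Lambda(\eta_{sa}))_{s,a}$, and let $R_t=\sup_{\eta\in\KK_t}\langle r,\eta\rangle$. The relaxation of order $t$ is \emph{exact} if $R_t=R^*$.
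\end{definition}

This is the hierarchy of \cite{Las01} applied to \eqref{eq:POP}. Evaluation at a point $\Phi(\pi)$ is a pseudo-expectation of every order, and we have $\KK\subseteq\dots\subseteq\KK_2\subseteq\KK_1\subseteq\NN$.

\begin{definition}
In the \emph{random model} of \cite[Section~5.2]{DGMMR}, the aggregation and $\gamma$ are given. The vectors $\mu$ and $\alpha(\cdot|s,a)$ are uniform on $\Delta_\SS$, the entries of $r$ are standard Gaussian, and all of these are independent.
\end{definition}

\section{The geometry of the first order relaxation}\label{sec:one}

In this section we determine $\KK_1$ for generic transition kernels. There is no restriction on the size of the problem or on the aggregation.

\begin{theorem}[Order one ignores the aggregation]\label{thm:one}
For all $\alpha$ outside a proper algebraic subset of $\Delta_\SS^{\SS\times\AA}$, and for all $g,\mu,\gamma$, we have $\KK_1=\NN$. In the random model,
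\[
\PP(R_1=R^*)=n_\AA^{\,n_\OO-n_\SS}.
\]
\end{theorem}

\begin{proof}
For $v\in\RR^{\SS\times\AA}$ write $v_s=(v_{sa})_a$. We require that for every nonempty $T\subseteq\SS$ the linear map
\begin{equation}\label{eq:generic}
\ker\rho\longrightarrow H_\SS\times H_\AA,\qquad v\longmapsto\Big(\alpha v,\ \sum_{s\in T}v_s\Big)
\end{equation}
is surjective. This is a Zariski open condition. To see that it can be met, let action $1$ permute the states cyclically and let the other actions fix them. Then $\alpha(\ker\rho)$ contains the differences of consecutive unit vectors, and so it equals $H_\SS$. Moreover, for $w\in H_\AA$ the vector with $v_s=w$ for all $s$ is mapped to $(0,|T|w)$.

Assume the condition, and let $\LL_0=\{v:\rho(v)=\gamma\alpha v\}$ be the direction space of $\LL$. Then $\rho(\LL_0)\supseteq H_\SS$, because any $v$ with $\rho(v)\in H_\SS$ can be moved into $\LL_0$ by adding an element of $\ker\rho$. Let $p$ be the vector of quadrics in \eqref{eq:POP}. We claim that the convex cone generated by $p(\LL_0)$ is the whole space.

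Otherwise some combination $Q=\sum\nu_{sa}p^o_{sa}$ with $\nu\ne0$ is nonnegative on $\LL_0$. We set $\nu_{sa_o}=0$ for $s\in S_o\setminus\{s_o\}$. The form $Q$ vanishes on the subspace $\ker\rho\cap\ker\alpha$ of $\LL_0$. Being positive semidefinite on $\LL_0$, it has this subspace in its kernel. Thus
\[
\sum_o\sum_{s\in S_o\setminus\{s_o\}}\big(\langle\nu_s,v_s\rangle\,y_{s_o}-\langle\nu_s,v_{s_o}\rangle\,y_s\big)=0
\]
for all $v\in\ker\rho\cap\ker\alpha$ and $y\in H_\SS$. So for each such $v$, all coordinates of $y$ have the same coefficient. Comparing $s,s'\in S_o\setminus\{s_o\}$ gives $\langle\nu_s-\nu_{s'},v_{s_o}\rangle=0$. By \eqref{eq:generic} with $T=\{s_o\}$, the vector $\nu_s-\nu_{s'}$ is constant, and it is zero since its entry $a_o$ vanishes. Comparing $s$ with $s_o$ now gives $\langle\nu_s,\sum_{s'\in S_o}v_{s'}\rangle=0$. By \eqref{eq:generic} with $T=S_o$ we get $\nu_s=0$. This contradiction proves the claim.

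Given $\eta\in\NN$, choose $v^1,\dots,v^m\in\LL_0$ with $\sum_jp(v^j)=-p(\eta)$. Define $\Lambda(f)=f(\eta)+\sum_jf_2(v^j)$, where $f_2$ is the homogeneous quadratic part of $f$. This is a pseudo-expectation of order one with first moments $\eta$. Hence $\KK_1=\NN$.

In the random model, almost surely $\mu$ has full support and $r$ has a unique maximizer on $\NN$. The maximizer is the frequency of a unique deterministic policy $\tau\colon\SS\to\AA$, and $R_1=R^*$ holds if and only if $\tau$ is constant on every fiber. The law of the data is invariant under permuting the actions separately at each state. Therefore $\tau$ is uniform on $\AA^\SS$, which gives the stated probability.
\end{proof}

\begin{example}
In \cite[Example~2]{DGMMR} there are three states, of which $s_1$ and $s_2$ share an observation. The two actions send $(s_1,s_2,s_3)$ to $(s_1,s_3,s_3)$ and to $(s_3,s_1,s_2)$. The reward is the indicator of $s_1$, the distribution $\mu$ is uniform, and $\gamma=1/2$. With the actions numbered $1,2$ as there, the quadric restricts on $\LL_0$ to $v_{22}(v_{22}-2v_{12})-v_{12}v_{21}$ in three free variables. It takes both signs, so $R_1$ is the fully observed optimum $7/12$. On the other hand, it is optimal to leave $s_3$, and every policy in $\Delta_\AA^\OO$ that does so has reward $R^*=1/3$.
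\end{example}

\begin{remark}
Theorem~\ref{thm:one} also applies at the sizes tested in \cite{DGMMR}. The exactness reported there is thus not typical of the first order relaxation of \eqref{eq:POP} in the sense of Definition~\ref{def:relax}. We have not determined the cause of the discrepancy. Redundant quadratic inequalities, for instance, would change the relaxation.
\end{remark}

\section{Exactness of the second order relaxation}\label{sec:two}

In this section we prove our main result.

\begin{theorem}[Exactness at order two]\label{thm:two}
For every $n_\AA\ge2$ and $\gamma_0\in(0,1)$ there is a constant $C$ with the following property. Consider the random model with $n\ge3$ states, a discount factor $\gamma\in[\gamma_0,1)$, and any aggregation with $q\ge1$ shared observations. With probability at least
\[
1-C(\log n)^C\,(q/n)^{1/4},
\]
the relaxation of order two is exact. On this event there is a deterministic policy $\pi$ such that $\Phi(\pi)$ is the only maximizer of $\langle r,\cdot\rangle$ on $\KK_2$.
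\end{theorem}

Together with Theorem~\ref{thm:one} this identifies the order at which the hierarchy becomes exact.

\begin{cor}\label{cor:order}
Fix $n_\AA$ and $\gamma_0$, and let $\gamma\ge\gamma_0$. If $n_\SS-n_\OO\to\infty$ and $q\le n_\SS/(\log n_\SS)^{4C+1}$, then in the random model the least exact order equals two with probability tending to one.
\end{cor}

We compare a pseudo-expectation with the best deterministic policy. The difference in reward is a linear loss plus an error, and we bound the error using moments of degree at most three. The coefficients of the loss can be as small as about $1/n$ times their typical size. However, it will suffice to control a weighted sum of their reciprocals.

From now on, $a\lesssim b$ means $a\le C(\log n)^Cb$. The constants $C$ and $c_0,c_1,\dots>0$ depend only on $n_\AA$ and $\gamma_0$. We may assume that $n$ exceeds any such constant.

\subsection{Estimates for the random data}
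We rescale the variables to $u=n\eta$ and $z=\rho(u)$, and we put
\[
E=\alpha-\tfrac1n\one\one^\top,\qquad z^0=n(1-\gamma)\mu+\gamma\one .
\]
Summing the equations $\ell_s=0$ shows that the entries of $u$ add up to $n$. Hence
\begin{equation}\label{eq:flow}
z=z^0+\gamma Eu\qquad\text{on }\LL .
\end{equation}
Let $\mathcal C\subset\RR^\SS$ consist of the standard unit vectors and of the restrictions of $\one$ and of $(r_{sa})_s$, $a\in\AA$, to the fibers.

\begin{lemma}\label{lem:regular}
The following hold with probability $1-O(1/n)$.
\begin{enumerate}
\item[(a)] We have $\|E\|\lesssim n^{-1/2}$, and the submatrix of $E$ with rows $S_o$ and columns $S_o\times\AA$ has norm $\lesssim\sqrt{d_o}/n$ for every $o$. At every point of $\NN$,
\[
|z-z^0|\lesssim1\qquad\text{and}\qquad c_0\le z_s\lesssim1\quad\text{for all }s.
\]
\item[(b)] For all $s,a,o$ and $c\in\mathcal C$,
\[
|r_{sa}|\lesssim1,\qquad|(c^\top E)_{sa}|\lesssim\frac{|c|}n,\qquad\Big|\sum_{s'\in S_o}(c^\top E)_{s'a}\,z^0_{s'}\Big|\lesssim\frac{|c|\sqrt{d_o}}n .
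\]
\end{enumerate}
The event in \textup{(a)} depends only on $\alpha$ and $\mu$.
\end{lemma}

\begin{proof}
Write $\alpha(s'|s,a)=X_{s'sa}/\Sigma_{sa}$, where the $X_{s'sa}$ are independent standard exponential variables and $\Sigma_{sa}=\sum_{s'}X_{s'sa}$. Represent $\mu$ in the same way. Bernstein's inequality and a union bound give, with the required probability,
\[
|\Sigma_{sa}-n|\lesssim\sqrt n,\qquad\gamma\le z^0_s\lesssim1,\qquad\sum_{s'}m_{ss'}\ge\frac1{4n_\AA},\quad\text{where }m_{ss'}=\min_a\alpha(s|s',a).
\]
The last bound uses that the minimum of $n_\AA$ standard exponentials is exponential with mean $1/n_\AA$. Now write
\[
E_{s',sa}=\frac{X_{s'sa}-1}{\Sigma_{sa}}+\Big(\frac1{\Sigma_{sa}}-\frac1n\Big).
\]
On a fixed $d\times dn_\AA$ submatrix, the first term has norm $\lesssim\sqrt d/n$ with probability $1-O(n^{-2})$. This follows by truncating at a multiple of $\log n$ and applying the matrix Bernstein inequality \cite{Tro12}. The second term has Frobenius norm $\lesssim dn^{-3/2}\le\sqrt d/n$. This proves the norm bounds.

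On $\NN$ we have $|u|\le|z|\le|z^0|+\|E\|\,|u|$, so $|u|\lesssim\sqrt n$. By \eqref{eq:flow} we get $|z-z^0|\lesssim1$ and $z_s\lesssim1$. The vector $(m_{ss'})_{s'}$ has norm at most that of a row of $\alpha$, which is $\lesssim n^{-1/2}$. Therefore
\[
z_s\ge\gamma\sum_{s'}m_{ss'}z_{s'}\ge\gamma\sum_{s'}m_{ss'}z^0_{s'}-o(1)\ge\frac{\gamma_0^2}{4n_\AA}-o(1).
\]

The first bound in (b) is a Gaussian tail bound. For the others, condition on $\mu$ and $r$. The columns of $E$ are independent and centered, with covariance $\Pi/(n(n+1))$, where $\Pi$ is the orthogonal projection onto $H_\SS$. For fixed vectors $c$ and $b$, the variable $c^\top Eb$ is thus centered and log-concave, with variance at most $|c|^2|b|^2/n^2$. Its absolute value exceeds $t|c||b|/n$ with probability at most $e^{1-t}$ \cite{LV07}. A union bound over polynomially many pairs $(c,b)$ finishes the proof.
\end{proof}

\subsection{Expansion around a deterministic policy}
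Let $\Lambda$ be a pseudo-expectation of order two. For an affine function $f$ put $\nl f=\Lambda(f^2)^{1/2}$. This is a Hilbert seminorm, and it depends only on the restriction of $f$ to $\LL$. For a vector $v$ of affine functions put $\nl v^2=\sum_j\nl{v_j}^2$. Then $\nl{Mv}\le\|M\|\,\nl v$ for every constant matrix $M$. We write $f\equiv f'$ if $f-f'$ is a linear combination of the quadrics $p^o_{sa}$.

\begin{lemma}\label{lem:divide}
Let $f,f',m,k$ be affine functions and let $m_0,M>0$.
\begin{enumerate}
\item[(i)] If $0\le f\le M$ on $\NN$, then $\nl f^2\le M\Lambda(f)$.
\item[(ii)] If $fm\equiv f'k$, and if $m\ge m_0$ and $|k|\le M$ on $\NN$, then $\nl f\le(M/m_0)\nl{f'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Farkas lemma, an affine function that is nonnegative on $\NN$ is a nonnegative combination of $1$ and the $\eta_{sa}$, plus a linear combination of the $\ell_s$. So $\Lambda$ is nonnegative on its product with the square of any affine function. Part (i) follows from the identity $Mf(M-f)=f(M-f)^2+(M-f)f^2$. For (ii), apply $\Lambda$ to
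\[
(M-k)(tf+f'/t)^2+(M+k)(tf-f'/t)^2=2M(t^2f^2+f'^2/t^2)-4kff'
\]
and optimize over $t>0$. This gives $\Lambda(kff')\le M\nl f\nl{f'}$. It remains to note that $m_0\nl f^2\le\Lambda(mf^2)=\Lambda(kff')$.
\end{proof}

Assume the conclusions of Lemma~\ref{lem:regular}. Let $\pi\colon\OO\to\AA$ be a deterministic policy, which may depend on the data. We write $\pi(s)$ for $\pi(g(s))$, and $u^*,z^*$ for the values of $u,z$ at $\Phi(\pi)$. Let $E_\pi$ and $r_\pi$ consist of the columns of $E$ and the entries of $r$ with index $(s,\pi(s))$. Define
\[
W=(I-\gamma E_\pi^\top)^{-1}r_\pi,\qquad A_{sa}=r_{sa}+\gamma(E^\top W)_{sa}-W_s .
\]
This $A$ is the usual advantage function. We have $A_{s\pi(s)}=0$, so $\langle A,u^*\rangle=0$. By \eqref{eq:flow}, $\langle A,u\rangle=\langle r,u\rangle-\langle W,z^0\rangle$ on $\LL$. Hence
\begin{equation}\label{eq:adv}
\langle r,u-u^*\rangle=\langle A,u\rangle\qquad\text{on }\LL .
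\end{equation}
Moreover $|W|\lesssim\sqrt n$, so $|E^\top W|\lesssim1$. Subtracting $A_{s\pi(s)}=0$ from $A_{sa}$ gives
\begin{equation}\label{eq:advsplit}
A_{sa}=r_{sa}-r_{s\pi(s)}+\varepsilon_{sa}\qquad\text{for a vector }\varepsilon\text{ with }|\varepsilon|\lesssim1 .
\end{equation}

Let $J=\{(o,a):a\ne\pi(o)\}$ be the set of deviations from $\pi$, and let $J'\subseteq J$ consist of those with $o$ shared. For $i=(o,a)\in J$ put
\[
d_i=d_o,\qquad Z_o=\sum_{s\in S_o}z^*_s,\qquad x_i=\frac1{Z_o}\sum_{s\in S_o}u_{sa},\qquad h_i=-\sum_{s\in S_o}z^*_sA_{sa}.
\]

\begin{proposition}[Expansion of the relaxed reward]\label{prop:expansion}
Assume the conclusions of Lemma~\ref{lem:regular}. For every deterministic policy $\pi$ and every pseudo-expectation $\Lambda$ of order two, the numbers $w_i=\Lambda(x_i)\ge0$ satisfy
\[
\Big|\Lambda\big(\langle r,u-u^*\rangle\big)+\sum_{i\in J}h_iw_i\Big|\ \lesssim\ \frac1n\Big(\sum_{i\in J'}\sqrt{d_iw_i}\Big)\Big(\sum_{i\in J}\sqrt{d_iw_i}\Big).
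\]
\end{proposition}

\begin{proof}
Put $\delta=z-z^*$ and $Y=\sum_{i\in J}\sqrt{d_iw_i}$. For $i=(o,a)$ write $u_i=(u_{sa})_{s\in S_o}$.

\smallskip
\emph{Step 1: consequences of the quadrics.} For every $c\in\RR^{S_o}$,
\begin{equation}\label{eq:quadric}
\langle c,u_i\rangle\,z_{s_o}\equiv u_{s_oa}\,\langle c,z\rangle .
\end{equation}
On $\NN$ we have $0\le x_i\lesssim1$, so Lemma~\ref{lem:divide}(i) gives $\nl{x_i}\lesssim\sqrt{w_i}$. Take $c=\one/Z_o$ in \eqref{eq:quadric}. Then $\langle c,z\rangle\gtrsim1$ and $z_{s_o}\lesssim1$ on $\NN$, so Lemma~\ref{lem:divide}(ii) gives
\begin{equation}\label{eq:ref}
\nl{u_{s_oa}}\lesssim\nl{x_i}\lesssim\sqrt{w_i}.
\end{equation}
Next let $c\in\RR^{S_o}$ be orthogonal to $z^*$. Then $\langle c,z\rangle=\langle c,\delta\rangle$, and this function is $\lesssim|c|$ in absolute value on $\NN$. We apply Lemma~\ref{lem:divide}(ii) with $m=z_{s_o}$, taking for $k$ either factor on the right of \eqref{eq:quadric}. We obtain
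\begin{equation}\label{eq:perp}
\nl{\langle c,u_i\rangle}\lesssim\nl{\langle c,\delta\rangle}\qquad\text{and}\qquad\nl{\langle c,u_i\rangle}\lesssim|c|\sqrt{w_i}.
\end{equation}

\smallskip
\emph{Step 2: the rows in a fiber are almost proportional.} For $i=(o,a)$ let $b_i\in\RR^{\SS\times\AA}$ have the entries $z^*_s$ at $(s,a)$ and $-z^*_s$ at $(s,\pi(o))$ for $s\in S_o$, and zeros elsewhere. Define the vector $v$ of affine functions by
\[
u-u^*=\sum_{i\in J}x_ib_i+v .
\]
For $s\in S_o$ and $i=(o,a)\in J$ we have $v_{sa}=u_{sa}-z_s^*x_i=\langle c,u_i\rangle$, where $c=e_s-(z^*_s/Z_o)\one\in\RR^{S_o}$ is orthogonal to $z^*$. By the first bound in \eqref{eq:perp},
\[
\nl{v_{sa}}\lesssim\nl{\delta_s}+\frac1{d_o}\sum_{s'\in S_o}\nl{\delta_{s'}} .
\]
The remaining entries are $v_{s\pi(s)}=\delta_s-\sum_{a\ne\pi(s)}v_{sa}$. Summing squares and using the Cauchy--Schwarz inequality gives $\nl v\lesssim\nl\delta$. By \eqref{eq:flow},
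\begin{equation}\label{eq:delta}
\delta=\gamma\sum_{i\in J}x_iEb_i+\gamma Ev\qquad\text{on }\LL .
\end{equation}
Since $|b_i|\lesssim\sqrt{d_i}$, it follows that $\nl\delta\lesssim n^{-1/2}(Y+\nl\delta)$. For large $n$ the last term can be absorbed, and we get $\nl v\lesssim\nl\delta\lesssim n^{-1/2}Y$.

\smallskip
\emph{Step 3: a better bound in the directions of $\mathcal C$.} Let $c\in\mathcal C$. In the definition of $b_i$ split $z^*=z^0+(z^*-z^0)$. The restriction of $z^*-z^0$ to $S_o$ has $\ell_1$-norm $\lesssim\sqrt{d_o}$. The last two bounds of Lemma~\ref{lem:regular}(b) therefore give $|c^\top Eb_i|\lesssim|c|\sqrt{d_i}/n$. By \eqref{eq:ref}, \eqref{eq:delta}, and Step~2,
\begin{equation}\label{eq:test}
\nl{\langle c,\delta\rangle}\lesssim\frac{|c|\,Y}n+\frac{|c|}{\sqrt n}\nl v\lesssim\frac{|c|\,Y}n .
\end{equation}
In particular $\nl{\delta_s}\lesssim Y/n$ for every $s$.

\smallskip
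\emph{Step 4: the reward.} For $i=(o,a)\in J$ let $c^i=(A_{sa}+h_i/Z_o)_{s\in S_o}$. This vector is orthogonal to $z^*$, so it vanishes if $d_o=1$. By \eqref{eq:adv},
\[
\langle r,u-u^*\rangle+\sum_{i\in J}h_ix_i=\sum_{i\in J'}\langle c^i,u_i\rangle\qquad\text{on }\LL .
\]
By \eqref{eq:advsplit} we have $|A_{sa}|\lesssim1$, hence $|h_i/Z_o|\lesssim1$ and $|c^i|\lesssim\sqrt{d_i}$. The same formula writes $c^i$ as a sum of three multiples of vectors in $\mathcal C$, each of norm $\lesssim\sqrt{d_i}$, and one vector of $\ell_1$-norm $\lesssim\sqrt{d_i}$. So \eqref{eq:test} gives $\nl{\langle c^i,\delta\rangle}\lesssim\sqrt{d_i}\,Y/n$. Applying $\Lambda$ to \eqref{eq:quadric} yields
\[
z^*_{s_o}\,\Lambda\big(\langle c^i,u_i\rangle\big)=\Lambda\big(u_{s_oa}\langle c^i,\delta\rangle\big)-\Lambda\big(\langle c^i,u_i\rangle\,\delta_{s_o}\big).
\]
We estimate both terms by the Cauchy--Schwarz inequality, using \eqref{eq:ref} for the first and the second bound in \eqref{eq:perp} for the other. Each is $\lesssim\sqrt{d_iw_i}\,Y/n$ in absolute value. Since $z^*_{s_o}\ge c_0$, summing over $i\in J'$ proves the proposition.
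\end{proof}

\subsection{Margins of the best deterministic policy}
Now let $\pi$ be a deterministic policy of largest reward, and define its margins by
\[
G_o=n\big(R(\pi)-\max\{R(\pi'):\pi'\text{ deterministic},\ \pi'(o)\ne\pi(o)\}\big).
\]
The first half of the next proof is the isolation argument of \cite{MVV87,BV06}.

\begin{lemma}\label{lem:margins}
Condition on $\alpha$ and $\mu$ satisfying Lemma~\ref{lem:regular}\textup{(a)}. Then for every $O\subseteq\OO$ and $t>0$,
\[
\PP\Big(\sum_{o\in O}\frac{d_o}{G_o}\ge t\Big)\lesssim\frac1t\sum_{o\in O}\sqrt{d_o}.
\]
\end{lemma}

\begin{proof}
Fix $o$ and $a$. The variable $\omega=d_o^{-1/2}\sum_{s\in S_o}r_{sa}$ is standard Gaussian and independent of the orthogonal component of $r$, on which we condition. Consider
\[
D_a=n\max_{\pi'(o)=a}R(\pi')-n\max_{\pi'(o)\ne a}R(\pi'),
\]
with both maxima over deterministic policies. The second term does not depend on $\omega$. The first increases in $\omega$ with slope at least $c_0\sqrt{d_o}$. Since $G_o=D_{\pi(o)}\ge0$, a union bound over $a$ gives $\PP(G_o\le y)\le Cy/\sqrt{d_o}$ for all $y>0$.

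Thus $X_o=d_o/G_o$ satisfies $\PP(X_o\ge y)\le C\sqrt{d_o}/y$. Let $X_o'=\min(X_o,t)$ if $X_o\ge t/(2n)$, and $X'_o=0$ otherwise. Integrating the tail bound gives $\EE X_o'\le C\sqrt{d_o}\,(1+\log2n)$. If $\sum_{o\in O}X_o\ge t$, then $\sum_{o\in O}X'_o\ge t/2$. The lemma follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Assume the conclusions of Lemma~\ref{lem:regular}. Let $P=C(\log n)^C\ge1$ bound both the implicit factor in Proposition~\ref{prop:expansion} and the functions $x_i$ on $\NN$. For $i=(o,a)\in J$, change the action of $\pi$ at $o$ to $a$, and let $\Lambda$ be evaluation at the frequency of the new policy. Then $0<w_i\le P$, all other $w_j$ vanish, and $\Lambda(\langle r,u-u^*\rangle)\le-G_o$. Proposition~\ref{prop:expansion} gives
\begin{equation}\label{eq:h}
h_i\ge\frac{G_o}P\quad\text{for }i\notin J',\qquad h_i\ge\frac{G_o}P-\frac{Pd_o}n\quad\text{for }i\in J'.
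\end{equation}

Let $\sigma=\frac1n\sum_{o\text{ shared}}\sqrt{d_o}$. Then $1/n\le\sigma\le\sqrt{q/n}\le1$. By Lemmas~\ref{lem:regular} and~\ref{lem:margins}, outside an event of probability $\lesssim\sqrt\sigma\le(q/n)^{1/4}$, the conclusions of Lemma~\ref{lem:regular} hold together with
\[
\sum_{o\text{ shared}}\frac{d_o}{G_o}\le\frac{n\sqrt\sigma}{16n_\AA^2P^4},\qquad\sum_{o\in\OO}\frac{d_o}{G_o}\le\frac n{\sqrt\sigma}.
\]
The first inequality implies $Pd_o/n\le G_o/(2P)$ for every shared $o$. By \eqref{eq:h} we get $h_i\ge G_o/(2P)>0$ for all $i=(o,a)\in J$. Consequently
\[
\Big(\sum_{i\in J'}\frac{d_i}{h_i}\Big)\Big(\sum_{i\in J}\frac{d_i}{h_i}\Big)\le\frac{n^2}{4P^2}.
\]
Now let $\Lambda$ be any pseudo-expectation of order two. Write $\sqrt{d_iw_i}=\sqrt{d_i/h_i}\sqrt{h_iw_i}$ and apply the Cauchy--Schwarz inequality to both factors in Proposition~\ref{prop:expansion}. This gives
\[
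\Lambda\big(\langle r,u-u^*\rangle\big)\le-\sum_{i\in J}h_iw_i+\frac Pn\cdot\frac n{2P}\sum_{i\in J}h_iw_i=-\frac12\sum_{i\in J}h_iw_i\le0 .
\]
Hence $R_2\le R(\pi)\le R^*\le R_2$. If $\Lambda$ is optimal, then all $w_i$ vanish. Its first moments then form a point of $\NN$ supported on the pairs $(s,\pi(s))$, and the only such point is $\Phi(\pi)$.
\end{proof}

\section{Semidefinite complexity of the feasible set}\label{sec:limits}

In this section we consider relaxations that are exact for all rewards, for given $\alpha$ and $\mu$. A convex set has a \emph{semidefinite lift of size $m$} if it is an affine image of an affine section of the cone of positive semidefinite $m\times m$ matrices. It is a \emph{spectrahedral shadow} if it has a lift of some size. The set $\KK_t$ has a lift of size at most $2(n_\SS n_\AA+1)^t$. If a relaxation contains $\KK$ properly, then by strict separation it is inexact for a nonempty open set of rewards. So we have to study lifts of $\KK$ itself.

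The \emph{psd rank} of a nonnegative matrix $M$ is the least $m$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ for positive semidefinite $m\times m$ matrices $A_i,B_j$. A \emph{slack matrix} of a compact convex set is a finite matrix $(f_i(x_j))$, where the $x_j$ lie in the set and the $f_i$ are affine and nonnegative on it. We use four known results.
\begin{enumerate}
\item[(F1)] If a compact convex set has a lift of size $m$, then its slack matrices have psd rank at most $m+1$ \cite{GPT13}.
\item[(F2)] A matrix of psd rank at most $m$ with entries in $[0,1]$ has a factorization of size $m$ whose factors have norm at most $\sqrt m$ \cite{BDP15}. In particular, the psd rank is lower semicontinuous.
\item[(F3)] The cone $\mathcal P$ of nonnegative polynomials on $\RR^2$ of degree at most six is not a spectrahedral shadow \cite{Sch18a}.
\item[(F4)] The correlation polytope $\operatorname{conv}\{(x_ix_j)_{i\le j}:x\in\{0,1\}^k\}$ has a slack matrix of psd rank $2^{k^{\Omega(1)}}$ with columns indexed by its vertices \cite{LRS15}.
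\end{enumerate}

\subsection{Random instances without a semidefinite lift}

\begin{theorem}[No exact semidefinite relaxation]\label{thm:shadow}
Fix $n_\AA\ge3$ and $\gamma_0\in(0,1)$. Consider the random model with $\gamma\in[\gamma_0,1)$ and an aggregation that has a fiber of size at least $205$. Then $\KK$ is not a spectrahedral shadow, with probability tending to one as $n\to\infty$, uniformly in $\gamma$ and the aggregation.
\end{theorem}

On this event, every order of the hierarchy is inexact for an open set of rewards. As in \cite{Sch18a}, the obstruction is found by magnifying a neighborhood of one point. We use (F3) in the following form.

\begin{lemma}\label{lem:sextics}
The finite matrices $(F_i(x_j))$ with $F_i\in\mathcal P$ and $x_j\in\RR^2_{\ge0}$ have unbounded psd rank.
\end{lemma}

\begin{proof}
Suppose that their psd rank is at most $m$. Since $\mathcal P$ is invariant under translations, the same holds with $x_j\in\RR^2$. Divide $F(x)$ by $(1+|x|^2)^3$ and scale each $F$ so that the resulting values lie in $[0,1]$. By (F2) and Tychonoff's theorem, there is one factorization of size $m$ for all pairs $(F,x)$. Undoing the scaling, we get positive semidefinite matrices with $F(x)=\operatorname{tr}(A_FB_x)$ for all $F\in\mathcal P$ and $x\in\RR^2$. Then $\mathcal P$ is the set of polynomials $F$ of degree at most six for which some $A\succeq0$ satisfies the linear equations $F(x)=\operatorname{tr}(AB_x)$, $x\in\RR^2$. This contradicts (F3).
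\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Let $T=S_o$ have size $d\ge205$, and put $\theta=\sqrt d/n\le n^{-1/2}$. For $\xi\in\RR^2_{\ge0}$ with $\xi_1+\xi_2\le1$, let $\pi^\xi$ play the actions $0,1,2$ at $o$ with probabilities $1-\xi_1-\xi_2,\xi_1,\xi_2$, and action $0$ at all other observations. Almost surely $\mu$ has full support. Then $\KK'=\operatorname{conv}\{\Phi(\pi^\xi)\}$ is the face of $\KK$ on which the unused actions have frequency zero. It suffices to show that $\KK'$ has no lift.

\smallskip
\emph{Step 1: a power series.} Let $E_0$ be the square matrix formed by the columns of $E$ for action $0$, and put $B=(I-\gamma E_0)^{-1}$. For $s\in T$ and $i\in\{1,2\}$ let
\[
\zeta_{si}=\gamma B\big(\alpha(\cdot|s,i)-\alpha(\cdot|s,0)\big)\in H_\SS .
\]
Let $N_i$ be the $T\times T$ matrix with columns $\zeta_{si}|_T$, and let $y(\xi)$ be the value of $z|_T$ at $\Phi(\pi^\xi)$. By \eqref{eq:flow}, $y(\xi)=y(0)+(\xi_1N_1+\xi_2N_2)y(\xi)$. On the event of Lemma~\ref{lem:regular}(a) we have $\|B-I\|\lesssim n^{-1/2}$. Hence $\|N_i\|\lesssim\theta+1/n\lesssim\theta$, and
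\begin{equation}\label{eq:series}
y(\xi)=\sum_{j\ge0}(\xi_1N_1+\xi_2N_2)^jy(0)=\sum_{\kappa\in\mathbb N^2}v_\kappa\,\xi^\kappa .
\end{equation}
Write $|\kappa|=\kappa_1+\kappa_2$. There are $36$ indices with $|\kappa|\le7$, and their degrees add up to $k=168$. Let $V$ be the $d\times36$ matrix with these columns $v_\kappa$. Let $\widehat V$ have the columns $v_\kappa/(\sqrt d\,\theta^{|\kappa|})$, which have norm $\lesssim1$ on the same event.

\smallskip
\emph{Step 2: $\widehat V$ is well conditioned.} Condition on $\mu$ and on all $\alpha(\cdot|s,0)$, and assume that $\|E_0\|\le1/2$ and $y_s(0)\ge c_0$ for $s\in T$. These two conditions follow from Lemma~\ref{lem:regular}(a). The $\zeta_{si}$ are now independent. Since $B$ maps $H_\SS$ onto itself and $\|B^{-1}\|\le2$, their covariances are at least $c_1n^{-2}\Pi$.

Let $f$ be a maximal minor of $V$. It is a homogeneous polynomial of degree $k$ in the vectors $\zeta_{si}$. For a set $U$ of $k$ indices $(s,i)$, let $f_U$ be the part of $f$ that is linear in each $\zeta_{si}$ with $(s,i)\in U$. The component with index $U$ in the orthogonal Hoeffding decomposition of $f$ is $f_U$ evaluated at the centered vectors. Indeed, monomials that miss an index of $U$ do not contribute to this component. Therefore
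\begin{equation}\label{eq:hoeffding}
\EE f^2\ge(c_1n^{-2})^k\sum_U\|f_U\|_{\mathrm{HS}}^2,
\end{equation}
where we take the Hilbert--Schmidt norm of $f_U$ as a multilinear form on $H_\SS$.

Name the rows of the minor $t_\kappa$, $|\kappa|\le7$, and fix one more state $t'\in T$. Choose any $k$ of the remaining $d-37\ge k$ states of $T$. Arrange them in disjoint directed paths, where path $\kappa$ runs through $|\kappa|$ of them and then ends in $t_\kappa$. Give $\kappa_1$ of these states the label $1$ and $\kappa_2$ of them the label $2$. Let $U$ be the set of pairs (state, label). Substitute $\zeta_{si}=\lambda_s(e_{s^+}-e_{t'})$ for $(s,i)\in U$, where $s^+$ is the successor of $s$, and $\zeta_{si}=0$ otherwise.

After this substitution, the entry of $v_{\kappa'}$ at $t_\kappa$ vanishes if $|\kappa'|\ge|\kappa|$ and $\kappa'\ne\kappa$. For $\kappa'=\kappa$ it is the product of the $\lambda_s$ along path $\kappa$, times the entry of $y(0)$ at the start of that path. So the matrix is triangular, and $f$ becomes $\prod_s\lambda_s$ times a number of absolute value at least $c_0^{36}$. Thus $\|f_U\|_{\mathrm{HS}}\ge2^{-k/2}c_0^{36}$ for at least $\binom{d-37}k\ge c_2d^k$ sets $U$. By \eqref{eq:hoeffding} we get $\EE f^2\ge c_3\theta^{2k}$. Summing over the $\binom d{36}$ minors with the Cauchy--Binet formula gives
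\[
\EE\det(\widehat V^\top\widehat V)\ge c_4 .
\]

This determinant is a polynomial of degree at most $2k$ in a log-concave random vector. For a polynomial $Q$ of degree at most $D$ in such a vector, the Carbery--Wright inequality \cite{CW01} states that $\PP(|Q|\le\epsilon\,\EE|Q|)=O(D\epsilon^{1/D})$. So the determinant is at least $c_4n^{-1/2}$ with probability $1-o(1)$. Together with the bound on the columns, this shows that with probability $1-o(1)$ the least singular value of $\widehat V$ is $\gtrsim n^{-1/4}$.

\smallskip
\emph{Step 3: magnification.} On this event there are linear forms $\varphi_\kappa$ on $\RR^T$ that are dual to the $v_\kappa$, $|\kappa|\le7$, and have norm $\lesssim n^{1/4}d^{-1/2}\theta^{-|\kappa|}$. The terms of degree at least eight in \eqref{eq:series} have total norm $\lesssim\sqrt d\,\theta^8(\xi_1+\xi_2)^8$. Hence
\[
|\varphi_\kappa(y(\xi))-\xi^\kappa|\lesssim n^{1/4}\theta\,(\xi_1+\xi_2)^8\le n^{-1/4}(\xi_1+\xi_2)^8 .
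\]
Let $\|F\|_1$ be the sum of the absolute values of the coefficients of a polynomial $F$. For large $n$, every $F$ of degree at most seven has a linear form $\widehat F$ on $\RR^{\SS\times\AA}$ with
\[
|\widehat F(\Phi(\pi^\xi))-F(\xi)|\le2^{-8}\|F\|_1(\xi_1+\xi_2)^8\qquad\text{for all }\xi\text{ in the triangle}.
\]
Given $F\in\mathcal P$ with $\|F\|_1=1$ and $0<\epsilon\le1$, put $F_\epsilon(\xi)=\epsilon^6F(\xi/\epsilon)+(\xi_1+\xi_2)^7$. Then $\|F_\epsilon\|_1\le2^8$, so $\widehat{F_\epsilon}$ is nonnegative on $\KK'$. Moreover, for $x\in\RR^2_{\ge0}$,
\[
\epsilon^{-6}\,\widehat{F_\epsilon}\big(\Phi(\pi^{\epsilon x})\big)\longrightarrow F(x)\qquad\text{as }\epsilon\to0 .
\]
Thus every matrix in Lemma~\ref{lem:sextics} is a limit of slack matrices of $\KK'$. By (F1) and (F2), the set $\KK'$ has no lift.
\end{proof}

\begin{remark}\label{rem:curves}
The hypothesis $n_\AA\ge3$ cannot simply be dropped. Suppose that $n_\AA=2$ and $q=1$. Fixing the decision at the shared observation leaves a fully observed problem, which has a deterministic optimal policy. So $\KK$ is the convex hull of finitely many compact semialgebraic arcs, and it is a spectrahedral shadow by \cite{Sch18b}.
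\end{remark}

\subsection{A single pair of states}
With two actions and one fiber of size two, \eqref{eq:POP} has a single quadratic constraint. A lift exists by Remark~\ref{rem:curves}, but it may have to be very large.

\begin{theorem}[Lower bound for one merged pair]\label{thm:pair}
There is a constant $c>0$ with the following property. Fix $n_\AA\ge2$ and $\gamma\in(0,1)$, and let the fiber sizes be $(2,1,\dots,1)$. For all large $n$ there is a nonempty open set of pairs $(\alpha,\mu)$ for which $\KK$ has no semidefinite lift of size at most $2^{n^c}$. For each such pair there is a nonempty open set of rewards for which no relaxation of order at most $n^{c/2}$ is exact.
\end{theorem}

The proof uses a doubling construction for the parabola, in the spirit of \cite{BN01,Yar17}. It encodes Boolean vectors by residues, as in \cite{SM73}.

\begin{proof}
By a \emph{circuit} we mean a finite sequence of functions of $\xi\in[0,1]$. Each is either affine (a \emph{leaf}) or the maximum of two expressions numbered $0$ and $1$ (a \emph{gate}). An expression is a constant plus a convex combination of earlier functions. Leaves have depth zero, and the depth of a gate exceeds the largest depth of its inputs by one.

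\smallskip
\emph{Step 1: a circuit.} For a discrete set $X\subset\RR$ put
\[
T_X(\xi)=\max_{x\in X}(2x\xi-x^2)=\xi^2-\operatorname{dist}(\xi,X)^2 .
\]
If $X=a+h\ZZ$ and $X'=X+h/2$, then $\operatorname{dist}(\xi,X)+\operatorname{dist}(\xi,X')=h/2$. It follows that
\[
T_{X\cup X'}=\max(T_X,T_{X'}),\qquad T_{(X\cup X')+h/4}=\tfrac12(T_X+T_{X'})+h^2/16 .
\]
So two gates halve the step $h$. For $h\ge1$ the function $T_X$ is a maximum of two affine functions on $[0,1]$. Hence for any progression $X$ of step $h\le1$, the function $T_X$ has a circuit of length $O(1+\log(1/h))$.

Let $m_1,\dots,m_k$ be the first $k$ primes and $h=1/(m_1\cdots m_k)$. For $i\le j\le k$ define
\[
f_j^1=T_{hm_j\ZZ},\qquad f_j^0=\max_{0<a<m_j}T_{h(a+m_j\ZZ)},\qquad f_{ij}=\max\Big(\max(f_i^0,f_j^0),\ \tfrac12(f_i^1+f_j^1)\Big).
\]
Let $f$ be the average of the $f_{ij}$, computed by a gate with two equal expressions. The circuit has length polynomial in $k$. The functions $f_j^0,f_j^1,f_{ij},f$ are at most $\xi^2$, and $f_{jj}(\xi)=\xi^2$ forces $\xi\in h\ZZ$. At $\xi=lh$, let $x_j=1$ if $m_j$ divides $l$, and $x_j=0$ otherwise. Then expression number $x_ix_j$ of the gate $f_{ij}$ equals $\xi^2$, and the other one is smaller. Thus $f(\xi)=\xi^2$ exactly for $\xi\in h\ZZ$. By the Chinese remainder theorem, every $x\in\{0,1\}^k$ occurs.

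\smallskip
\emph{Step 2: a decision process.} Let $M\ge1$ bound the absolute slopes of the leaves. Add $M\xi$ to every leaf, and thereby to every function of the circuit. The states are a merged pair $s',s''$, an absorbing sink with reward zero, and one state for each function. Unspecified rewards are zero, and unspecified probability goes to the sink. All actions other than $1$ are copies of action $0$. Let $\xi$ be the probability of action $1$ at the shared observation. We compute the values $\EE\sum_t\gamma^tr_{s_ta_t}$ of the states.

In $s'$, action $1$ earns $1$, so $s'$ has value $\xi$. In $s''$, action $1$ earns $-\gamma(1+M)$ and action $0$ leads to $s'$. So $s''$ has value $-\gamma(\xi^2+M\xi)$. A leaf $a+b\xi$ earns $\gamma a/(2M)$ and leads to $s'$ with probability $b/(2M)$. In a gate of depth $D$, action $e\in\{0,1\}$ represents expression $e$. If this expression has the constant $a$, the action earns $\gamma^{D+1}a/(2M)$. It leads to an input of weight $w$ and depth $D'$ with probability $w\gamma^{D-D'-1}$.

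By induction, the value of a state of depth $D$ is $\gamma^{D+1}/(2M)$ times its function, with each maximum replaced by the average that the policy prescribes. Put $\mu$ on the state of $f$ and on $s''$, with weights that cancel the terms $M\xi$. Then
\[
R(\pi)=\lambda\big(f^\pi(\xi)-\xi^2\big)\le0
\]
for a constant $\lambda>0$, where $f^\pi\le f$ is the averaged version of the function $f$ from Step~1.

By Step~1, a policy with reward zero has $\xi\in h\ZZ$ and plays action $1$ at the gate $f_{ij}$ with probability $x_ix_j$. For every $x\in\{0,1\}^k$ there is such a policy $\pi_x$. The state of $f_{ij}$ is entered only from the state of $f$, so its frequency is a positive constant. Hence a linear map $\psi$ sends the face $\{\eta\in\KK:\langle r,\eta\rangle=0\}$ onto the correlation polytope, with $\psi(\Phi(\pi_x))=(x_ix_j)_{i\le j}$. By adding copies of the sink we can reach any large $n$ with $k=n^{\Omega(1)}$.

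\smallskip
\emph{Step 3: perturbation.} Take the slack matrix in (F4), with rows given by affine functions $\varphi_l$, and let $\epsilon>0$. By compactness, the functions $\varphi_l\circ\psi+\epsilon-M'\langle r,\cdot\rangle$ are positive on $\KK$ for large $M'$. The frequency $\Phi(\pi)$ is jointly continuous in $(\alpha,\mu,\pi)$. So for all nearby $(\alpha,\mu)$ these functions are still positive on the corresponding set $\KK$. Their values at the points $\Phi(\pi_x)$ form a slack matrix whose entries are within $2\epsilon$ of the original ones. For small $\epsilon$, it has psd rank $2^{k^{\Omega(1)}}$ by (F2). The first claim follows from (F1). For $t=\lfloor n^{c/2}\rfloor$ and large $n$, the set $\KK_t$ has a lift of size at most $2^{n^c}$. Thus $\KK_t\ne\KK$, which gives the second claim.
\end{proof}

\section{Conclusion and Outlook}

In the random model of \cite{DGMMR}, the first order relaxation of \eqref{eq:POP} returns the fully observed optimum. Under the assumptions of Corollary~\ref{cor:order}, the second order relaxation returns the optimal memoryless policy with high probability. Theorems~\ref{thm:two} and~\ref{thm:shadow} often apply to the same instance, for example to a large blind controller with three actions. Order two is then exact for most rewards, although no semidefinite relaxation is exact for all of them.

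Theorem~\ref{thm:two} gives no information when $q$ is proportional to $n_\SS$, as when all fibers are pairs. We expect that in this regime every fixed order fails with probability bounded away from zero, but we have not proved this. The proof also relies on the transition kernel being dense, and sparse random kernels remain open. Finally, we did not try to optimize the number $205$. It would be interesting to find the smallest fibers for which $\KK$ can fail to be a spectrahedral shadow.

\end{document}
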